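\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ax}{\alpha_{\mX}}
\newcommand{\ay}{\alpha_{\mY}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Blackwell's Approachability with Finitely Many Calls to Approximation Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

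\begin{abstract}
Garber and Massalha showed that in a non-negative Blackwell game with an approachable target $S\subset\reals^d$, approximation oracles with ratios $\ax\geq1\geq\ay$ for the two action sets suffice to approach the downward closure of $\ax\ay^{-1}S$. Their player calls the oracles in every round. We find the exponential price of avoiding this. For a scaling $\beta$ we consider three tasks: approaching the downward closure of $\beta S$ with all calls made before the game, approaching it with a finite total number of calls, and testing approachability up to the factor $\beta$. Let $\rho=\ax\ay^{-1}$ for the first and third tasks, and $\rho=\ax$ for the second. If $\beta>\rho$ and the target is compact, non-negative and contains a positive point, then $(1-\rho/\beta)^{-d}$ calls suffice, up to a polynomial factor. If $\beta\geq(1+\epsilon)\rho$, then $\Omega_\epsilon\big((1-\rho/\beta)^{-(1-\epsilon)d}\big)$ calls are necessary, on instances whose dimensions and norms are polynomial in $d$. The lower bound allows randomization, and requires that a player never choose an infeasible action. For constant ratios, the best scaling attainable in these tasks with polynomially many calls is therefore $\Theta(d/\log d)$. With exact oracles, the same exponent governs the adversary's task of excluding the target.
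\end{abstract}

\section{Introduction}
In Blackwell's approachability problem \cite{blackwell}, a player and an adversary repeatedly choose actions $x_t\in\mX$ and $y_t\in\mY$. The player wants the average of the bi-linear losses $\ell(x_t,y_t)\in\reals^d$ to converge to a convex target $S$. Blackwell's theorem supplies a criterion for when this is possible, a strategy for the player when the criterion holds, and a strategy for the adversary when it fails. See \cite{perchet} for a survey.

Garber and Massalha \cite{gm} studied non-negative games in which optimizing over the action sets is intractable, so that $\mX$ and $\mY$ are available only through approximation oracles with ratios $\ax\geq1$ and $\ay\leq1$. Assuming that $S$ is approachable, they approach the downward closure $(\ax\ay^{-1}S)_\downarrow$ at rate $O(1/\sqrt T)$, with $O(T^3)$ oracle calls in $T$ rounds. The attraction of this theorem is that the scaling consists of the two ratios and nothing else. In particular it does not depend on the number of objectives $d$.

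Their player solves a new saddle-point problem in every round, although the game itself never changes. It is natural to hope for more. Can the strategy be computed once, before play begins, as it can in a scalar zero-sum game? Failing that, can the player make do with a moderate number of calls over the entire infinite game? Can the assumption that $S$ is approachable be checked, at least approximately? When it is badly violated, can the adversary use the oracles to keep the average away from $S$?

As an illustration, consider the vertex cover game of \cite{gm} with $d\geq2$ parties. Give every pair of parties an isolated edge, with one endpoint owned by each. The adversary picks a probability vector $y$ and puts weight $y_i$ on each vertex of party $i$. Each party pays the weight of its own vertices in the cover. The cube $[0,1]^d$ is approachable. Yet a player who mixes among $q\geq2$ stored covers can be forced to charge some party $\Omega(d/\log q)$, however the covers were chosen (see Section \ref{sec:setup}).

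We show that all four questions are answered by the single quantity
\[
Q_d(\theta):=\Big(1-\frac1\theta\Big)^{-d},\qquad\theta>1.
\]
Suppose we settle for the scaling $\beta$. Computing a strategy in advance and testing approachability each cost about $Q_d(\beta\ay/\ax)$ calls. Playing forever with calls allowed at any time costs about $Q_d(\beta/\ax)$ calls. Excluding the target with exact oracles costs about $Q_d(\beta)$ calls. Here ``about'' means an upper bound of $Q_d(\theta)$ times a polynomial, under Assumption \ref{ass:1} below, and a lower bound of order $Q_d(\theta)^{1-\epsilon}$ whenever $\theta\geq1+\epsilon$. For example, to precompute a strategy whose scaling is twice that of \cite{gm} takes $2^{(1\pm o(1))d}$ calls on instances of polynomial size. Thus none of the four strengthenings of \cite{gm} is possible in the oracle model with polynomially many calls and a scaling independent of $d$. We also deduce that, even with a known finite horizon, a polynomial number of calls must be spread over $\Omega(d/\log d)$ different rounds to achieve a scaling $O(\ax)$.

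The upper bounds rest on monotonicity. An action that is good for a direction $w\geq0$ is good for every smaller direction, so it is enough to prepare actions for a set of directions that approximately dominates all others. We get such a set from the $\epsilon$-net theorem \cite{hw,behw}, a tool applied to convex bodies in, e.g., \cite{naszodi}. To prepare the actions we use a mistake-bounded version of the infeasible-projection technique of \cite{kkl,garber,gm}. The lower bounds are the main contribution. They start from an identity (Lemma \ref{lem:identity}) for a random direction whose coordinates mix an atom at zero with an exponential law. Such mixtures are familiar from information theory \cite{verdu}. The identity gives the right constant, but a direct translation into a game would have dimension exponential in $d$, which would make the lower bound uninformative. We therefore apply it to small blocks of coordinates, sparsify each block by sampling, and play the blocks in parallel.

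The closest earlier results that we know of come from robust optimization. El Housni and Goyal \cite{eg} showed that piecewise static policies with polynomially many pieces can be little better than static ones, and dominating sets are used to design policies in \cite{beg}. Small sets of solutions that serve many objectives also appear as approximate Pareto sets \cite{py} and portfolios \cite{gms}, and the covering families of \cite{esmer} are a Boolean analogue of our dominating sets. These works do not concern repeated games. Within approachability, Mannor and Tsitsiklis \cite{mt} proved that deciding it exactly is NP-hard, and Lehrer and Solan \cite{ls} studied strategies with bounded memory. Marinov et al.\ \cite{marinov} handle an unknown adversary set by learning from the observed actions, an idea we borrow in our finite-budget algorithm. Recent lower bounds for online learning with a linear optimization oracle \cite{aggarwal,sinha,weibel} give polynomial trade-offs between regret and calls. Our feasibility requirement is of the kind used in \cite{sinha}. We are not aware of an earlier tight trade-off between scaling and oracle calls for any of the four tasks.

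\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the $\ell_1$ norm, $\dist$ for Euclidean distance, and $\mB(R)$ for the ball of radius $R$ about the origin. Inequalities between vectors are coordinate-wise, and $z^+$ is the positive part of $z$. Since $z+h\leq z^++h$, we have
\begin{equation}\label{eq:smooth}
\|(z+h)^+\|^2\leq\|z^+\|^2+2\ip{z^+}{h}+\|h\|^2.
\end{equation}
A set $K$ has support function $h_K(w)=\sup_{z\in K}\ip wz$ and downward closure $K_\downarrow=K-\reals^d_+$. We let $R_K>0$ be a given bound with $K\subseteq\mB(R_K)$.

For a non-zero bi-linear $\ell:\reals^n\times\reals^m\to\reals^d$, let $\|\ell\|$ be the maximum of $\|\ell(x,y)\|$ over unit vectors $x,y$. Let $A_w$ be the matrix with $x^\top A_wy=\ip w{\ell(x,y)}$. Its spectral norm is at most $\|\ell\|\|w\|$.

\subsection{Blackwell's Approachability}
Fix non-empty compact convex sets $\mX\subset\reals^n$ and $\mY\subset\reals^m$. In round $t$ the player chooses $x_t\in\mX$ and then observes the adversary's action $y_t\in\mY$. Put $\bar\ell_T=\frac1T\sum_{t\leq T}\ell(x_t,y_t)$. A set $K$ is \emph{approachable} if the player has a strategy under which $\dist(\bar\ell_T,K)\to0$ against every sequence $(y_t)$.

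\begin{theorem}[Blackwell \cite{blackwell}; see also \cite{perchet}]\label{thm:blackwell}
For a closed convex set $K\subseteq\reals^d$ the following are equivalent:
\begin{enumerate}
\item[(a)] $K$ is approachable;
\item[(b)] for each $w\in\reals^d$ some $x\in\mX$ satisfies $\max_{y\in\mY}\ip w{\ell(x,y)}\leq h_K(w)$;
\item[(c)] for each $y\in\mY$ some $x\in\mX$ satisfies $\ell(x,y)\in K$.
\end{enumerate}
\end{theorem}

\section{Setup and Main Result}\label{sec:setup}
\begin{definition}[approximation oracles]
Let $\ax\geq1\geq\ay>0$. On a non-negative query $c$, the oracles return points $\mO_\mX(c)\in\mX$ and $\mO_\mY(c)\in\mY$ with
\[
\ip c{\mO_\mX(c)}\leq\ax\min_{x\in\mX}\ip cx,\qquad\ip c{\mO_\mY(c)}\geq\ay\max_{y\in\mY}\ip cy.
\]
An oracle with ratio $1$ is called exact.
\end{definition}

\begin{assumption}\label{ass:1}
The instance $(\mX,\mY,\ell,S)$ has $\mX\subset\reals^n_+$, $\mY\subset\reals^m_+$, and $\ell\geq0$ on $\reals^n_+\times\reals^m_+$. The target $S\subset\reals^d_+$ is compact and convex, and contains a point that is at least $r\one$ for some $r>0$. We write $\Lambda=\|\ell\|R_\mX R_\mY/r$.
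\end{assumption}

Compared with \cite{gm}, we have added that $S$ is non-negative and contains a positive point. An approachable target of \cite{gm} can be replaced by $(S\cap\reals^d_+)+[0,r]^d$, at the cost of an additive error $\beta r\sqrt d$ at scaling $\beta$.

An algorithm is given $\ell$, $S$, $r$, $R_\mX$, $R_\mY$, the two ratios, and a scaling $\beta\geq1$. It learns about $\mX$ and $\mY$ only from the oracles and from its opponent's moves. It may randomize and compute without limit. Its cost is the worst-case number of oracle calls. A player is \emph{legal} if, on every instance with $S$ approachable, for all valid oracles and every sequence $(y_t)$, its actions lie in $\mX$ with probability one. The players of \cite{gm} are legal.

\begin{definition}[the three tasks]\label{def:tasks}
Each task has an associated ratio $\rho$, and must be accomplished with probability at least $2/3$.
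\begin{itemize}
\item \emph{Planning} ($\rho=\ax/\ay$). Given that $S$ is approachable, a legal player must achieve $\dist(\bar\ell_T,(\beta S)_\downarrow)\to0$ against each sequence $(y_t)$. All calls are made before the first round.
\item \emph{Finite-budget play} ($\rho=\ax$). The goal is the same, but calls may be made at any time. They are counted over the whole infinite game.
\item \emph{Testing} ($\rho=\ax/\ay$). Accept if $S$ is approachable, and reject if $(\beta S)_\downarrow$ is not approachable.
\end{itemize}
\end{definition}

\paragraph*{Why are a few actions not enough?}
Return to the vertex cover game of the introduction. Given $y$, cover the edge of the pair $\{i,j\}$ by the endpoint of party $i$ with probability $y_j/(y_i+y_j)$, and arbitrarily if $y_i=y_j=0$. Party $i$ then pays at most $\sum_jy_j=1$, so $[0,1]^d$ is approachable by Theorem \ref{thm:blackwell}(c).

Now fix $q$ covers, let $k=\lfloor8\ln q\rfloor+1$, and let $y$ be the empirical distribution of $k$ independent uniform parties. In any cover, a uniform party owns between $0$ and $d-1$ vertices, and at least $(d-1)/2$ on average. By Hoeffding's inequality, the weight of the cover is below $(d-1)/4$ with probability at most $e^{-k/8}<1/q$. So for some $y$, every mixture of the $q$ covers weighs at least $(d-1)/4$. At most $k$ parties share this weight, and one of them pays at least $(d-1)/(4k)$.

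Our main result gives the sharp form of this phenomenon in the oracle model.

\begin{theorem}[main result]\label{thm:main}
Fix one of the three tasks, let $\rho$ be its ratio, and put $\theta=\beta/\rho$.
\begin{enumerate}
\item If $\theta>1$, a deterministic algorithm solves the task on all instances satisfying Assumption \ref{ass:1} with a number of calls of order
\begin{equation}\label{eq:upper}
Q_d(\theta)\cdot d\,\ln\big(eQ_d(\theta)\big)\Big(1+\frac{d\Lambda}{\theta-1}\Big)^4.
\end{equation}
\item For every $\epsilon\in(0,1)$ there are $c_\epsilon,C_\epsilon>0$ such that, for all $d$ and all $\theta\geq1+\epsilon$, every algorithm for the task needs at least
\[
c_\epsilon\,Q_d(\theta)^{1-\epsilon}-1
\]
calls to $\mO_\mX$. This holds already for instances in which $\mX,\mY$ are polytopes and
\begin{equation}\label{eq:size}
S=[0,1/\rho]^d,\qquad\|\ell\|\leq1,\qquad n,m,R_\mX,R_\mY\leq C_\epsilon d^2.
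\end{equation}
\item If the ratios and $\beta$ are fixed with $\theta<1$, there is no bound in terms of $d$ and $\Lambda$ alone. For arbitrarily large $n$, instances with $d=1$, $m\leq n$ and $\Lambda=O(1)$ require $e^{\Omega(n)}$ calls.
\end{enumerate}
\end{theorem}

\begin{corollary}
Suppose $\rho\leq d^{O(1)}$. In each of the three tasks, the best scaling that can be guaranteed with a number of calls polynomial in $d,n,m,\Lambda$ is $\Theta(\rho d/\log d)$. The implied constant in the lower bound depends on the polynomials.
\end{corollary}
\begin{proof}
For $\theta=1+d/\ln d$ we have $Q_d(\theta)\leq d$, so \eqref{eq:upper} is polynomial. Conversely, the tasks only become easier as $\beta$ grows, so we may assume $\theta\geq3/2$. Apply part 2 with $\epsilon=1/2$ and use $Q_d(\theta)\geq e^{d/\theta}$.
\end{proof}

Part 1 is proved in Section \ref{sec:upper}, together with convergence rates. Parts 2 and 3 are proved in Sections \ref{sec:hard} and \ref{sec:lower}. The adversary's task is treated in Section \ref{sec:exclude}.

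\section{Approachability with a Dominating Set of Directions}\label{sec:upper}
Throughout this section $\theta>1$. We set
\[
\delta=\frac{\theta-1}{d+1},\qquad a=\frac{1+\delta}\theta\in(0,1),\qquad W=\{w\in\reals^d_+: h_S(w)\leq1\}.
\]
Note that $a\beta=\rho(1+\delta)$. By Assumption \ref{ass:1}, $W$ is compact and convex, has non-empty interior, and lies in $\mB(1/r)$.

\subsection{Dominating sets}
We use the $\epsilon$-net theorem \cite{hw,behw} for the orthants $\{w\in\reals^d:w\geq z\}$, a family of VC dimension $d$. It states that for any probability measure on $W$ and any $p\in(0,1)$, some $O(\frac dp\ln\frac2p)$ points of $W$ meet every orthant of measure at least $p$.

\begin{lemma}\label{lem:dom}
There are $w_1,\dots,w_N\in W$, with $N=O\big(dQ_d(\theta)\ln(eQ_d(\theta))\big)$, such that every $w\in W$ satisfies $aw\leq w_j$ for some $j$.
\end{lemma}
\begin{proof}
Give $W$ the uniform probability measure. For $w\in W$, the set $aw+(1-a)W$ lies in $W$, and all its points are at least $aw$. Hence the orthant with corner $aw$ has measure at least
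\[
(1-a)^d=\Big(1-\frac1\theta\Big)^d\Big(\frac d{d+1}\Big)^d\geq\frac1{eQ_d(\theta)}.
\]
Apply the $\epsilon$-net theorem.
\end{proof}

\subsection{A mistake-bounded learner}
The next lemma computes a good action for one direction. It is proved in Appendix \ref{app:learner}.

\begin{lemma}\label{lem:learner}
Let $R,G,\kappa>0$, and let $\mO$ be an oracle that answers non-negative queries with points of $\mB(R)$. There is a deterministic learner that maintains a point $s$ in the convex hull of the answers it has received, and recomputes $s$ whenever it is sent a \emph{correction} $c\geq0$ with $\|c\|\leq G$. It has the following guarantee. Suppose that some $z^*\in\mB(R)$ satisfies
\begin{enumerate}
\item[i.] $\ip g{\mO(g)}\leq\ip g{z^*}$ for every query $g$, and
\item[ii.] $\ip c{s-z^*}\geq\kappa$ for every correction $c$, where $s$ is the point held when $c$ arrives.
\end{enumerate}
Then the number of calls plus the number of corrections is at most $70\max\{1,2RG/\kappa\}^4$.
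\end{lemma}

\subsection{The algorithm}
Algorithm \ref{alg:player} keeps one learner for each $w_j$, with current point $s_j\in\mX$. Each learner uses $\mO=\mO_\mX$ and the parameters $R=\ax R_\mX$, $G=\|\ell\|R_\mY/r$, $\kappa=\ax\delta$. Put
\[
P=70\max\{1,4\Lambda/\delta\}^4,\qquad H=\|\ell\|R_\mX R_\mY+\beta R_S.
\]

\begin{algorithm}[H]
\caption{Approachability with a dominating set of directions}\label{alg:player}
\begin{algorithmic}[1]
\STATE start the $N$ learners and set $Z\gets0$
\FOR{$j=1,\dots,N$ (in the planning task only)}
\WHILE{$y:=\mO_\mY(A_{w_j}^\top s_j)$ satisfies $\ip{w_j}{\ell(s_j,y)}>\ax(1+\delta)$}
\STATE send the correction $A_{w_j}y$ to learner $j$
\ENDWHILE
\ENDFOR
\FOR{$t=1,2,\dots$}
\STATE choose $j$ with $aZ^+\leq h_S(Z^+)\,w_j$, and $\sigma_t\in\beta S$ maximizing $\ip{Z^+}{\sigma_t}$
\STATE play $x_t=s_j$ and observe $y_t$
\IF{$\ip{w_j}{\ell(x_t,y_t)}\leq a\beta$}
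\STATE $Z\gets Z+\ell(x_t,y_t)-\sigma_t$ \COMMENT{good round}
\ELSE
\STATE send the correction $A_{w_j}y_t$ to learner $j$ \COMMENT{bad round}
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The index $j$ in each round exists by Lemma \ref{lem:dom}, applied to $Z^+/h_S(Z^+)$. If $Z^+=0$, any index will do.

\begin{theorem}\label{thm:upper}
Suppose Assumption \ref{ass:1} holds, $S$ is approachable, and $\theta>1$. Algorithm \ref{alg:player} makes $O(NP)$ calls in total. In the planning task it makes no call during play, and for every $T$,
\[
\dist(\bar\ell_T,(\beta S)_\downarrow)\leq H/\sqrt T.
\]
In finite-budget play it never calls $\mO_\mY$, and the distance is at most $H/\sqrt T+HNP/T$.
\end{theorem}
\begin{proof}
Fix $j$. By Theorem \ref{thm:blackwell}(b), some $x^*\in\mX$ has $\ip{w_j}{\ell(x^*,y)}\leq1$ for all $y\in\mY$. Take $z^*=\ax x^*$ in Lemma \ref{lem:learner}. Condition i is the guarantee of $\mO_\mX$. A correction $A_{w_j}y$ is sent only when $\ip{w_j}{\ell(s_j,y)}>\ax(1+\delta)$, which gives condition ii. So each learner makes or receives at most $P$ calls and corrections altogether. This bounds the total number of calls by $O(NP)$ and the number of bad rounds by $NP$.

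In the planning task, when the loop for $j$ ends, the guarantee of $\mO_\mY$ gives
\[
\max_{y\in\mY}\ip{w_j}{\ell(s_j,y)}\leq\ax(1+\delta)/\ay=a\beta.
\]
Hence there are no bad rounds in that task.

In a good round, non-negativity of the loss gives
\[
\ip{Z^+}{\ell(x_t,y_t)}\leq a^{-1}h_S(Z^+)\ip{w_j}{\ell(x_t,y_t)}\leq\beta h_S(Z^+)=\ip{Z^+}{\sigma_t}.
\]
By \eqref{eq:smooth}, after $T$ rounds $\|Z^+\|^2\leq H^2T$. Finally,
\[
\bar\ell_T=\frac1T\Big(\sum_{t\leq T}\sigma_t+Z-Z^+\Big)+\frac{Z^+}T+\frac1T\sum_{\text{bad }t\leq T}\big(\ell(x_t,y_t)-\sigma_t\big).
\]
The first term lies in $(\beta S)_\downarrow$, and the other two give the stated bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
The product $NP$ is at most a constant times \eqref{eq:upper}, so Theorem \ref{thm:upper} settles the first two tasks. To test, run the planning stage. Reject if some learner exceeds $P$ calls and corrections, and accept otherwise. We have seen that an approachable $S$ is accepted. If the test accepts, the rest of the preceding proof applies without any assumption on the approachability of $S$, and shows that $(\beta S)_\downarrow$ is approachable.
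\end{proof}

\section{A Hard Game of Polynomial Dimension}\label{sec:hard}
All our lower bounds come from a game in which every direction has a good action, but each single action is adequate against very few moves of the adversary.

\begin{definition}[hard system]\label{def:hard}
Let $V\subset\reals^n_+$ and $E\subset\reals^m_+$ be finite and non-empty, let $\ell$ be bi-linear and non-negative on $\reals^n_+\times\reals^m_+$, and let $u_y\in\reals^d_+$ for each $y\in E$. Say that $v\in V$ \emph{parries} $y\in E$ if $\ip{u_y}{\ell(v,y)}\leq\tau|u_y|$. These data form a $(\tau,p)$-\emph{hard system} if:
\begin{enumerate}
\item[i.] for all $w\in\reals^d_+$ and $y^*\in E$, some $v\in V$ has $\ell(v,y^*)=0$ and $\ip w{\ell(v,y)}\leq|w|$ for all $y\in E$;
\item[ii.] each $v\in V$ parries at most a $p$-fraction of $E$.
\end{enumerate}
\end{definition}

A set $U\subseteq V$ parries $y$ if one of its elements does. If it does not, then by linearity $\ip{u_y}{\ell(x,y)}>\tau|u_y|$ on $\conv U$. Therefore
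\begin{equation}\label{eq:unparried}
U\text{ does not parry }y\quad\Longrightarrow\quad\max_i\,[\ell(x,y)]_i>\tau\ \text{ for all }x\in\conv U.
\end{equation}

\subsection{An identity}
For $u\in\reals^k_+$ and a positive vector $\omega\in\reals^k$, let $g(u,\omega)=\max_iu_i/\omega_i$. This is the least $t\geq0$ with $u\leq t\omega$.

\begin{lemma}\label{lem:identity}
Let $\gamma>1$. Let $u\in\reals^k_+$ have independent coordinates, each equal to $0$ with probability $1-1/\gamma$ and otherwise exponential with rate $\gamma-1$. For every positive $\omega$ with $|\omega|<1$,
\[
\E\,e^{\gamma|u|-g(u,\omega)}=\frac{(1-1/\gamma)^k}{1-|\omega|}.
\]
\end{lemma}
\begin{proof}
On $(0,\infty)$ each coordinate has density $(1-1/\gamma)e^{-(\gamma-1)s}$. So for $z\geq0$,
\[
\E\big[e^{\gamma u_i}\one_{\{u_i\leq z\}}\big]=\Big(1-\frac1\gamma\Big)\Big(1+\int_0^ze^s\,ds\Big)=\Big(1-\frac1\gamma\Big)e^z.
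\]
Write $e^{-g(u,\omega)}=\int_0^\infty e^{-t}\one_{\{u\leq t\omega\}}\,dt$. By Tonelli's theorem and independence, the expectation in the lemma equals $(1-1/\gamma)^k\int_0^\infty e^{-t}e^{t|\omega|}\,dt$.
\end{proof}

The right-hand side depends on $\omega$ only through $|\omega|$. In the game below $\omega$ is the player's allocation of a budget among $k$ objectives, so no allocation does better than another in this expectation.

\subsection{The construction}
\begin{theorem}\label{thm:hard}
For every $\epsilon\in(0,1)$ there are $\xi>0$ and $C\geq1$ such that, for all $d\geq1$ and $\theta\geq1+\epsilon$, there is a $(\tau,p)$-hard system with
\[
\tau=(1+\xi)\theta,\qquad p=C\,Q_d(\theta)^{-(1-\epsilon)}.
\]
Moreover $n\leq Cd^2$, $m\leq Cd$, $\|\ell\|\leq1$ and $E\subseteq\{0,1\}^m$. For $v\in V$ and $y\in E$, all entries of $v$ and of $\ell(v,y)$ are at most $Cd$.
\end{theorem}
\begin{proof}
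\emph{Parameters.} Choose $\xi\in(0,1/4)$, depending only on $\epsilon$, so that $\zeta=(1+\xi)/(1-2\xi)$ satisfies $\zeta^{-2/\epsilon}\geq1-\epsilon/2$. Put $\gamma=\zeta\theta$, so that $\tau=(1-2\xi)\gamma$. Let $\phi(t)=\ln\frac t{t-1}$, and note that $\phi(t)\geq1/t$. For $t\geq1+\epsilon$,
\begin{equation}\label{eq:phi}
-\frac{t\phi'(t)}{\phi(t)}=\frac1{(t-1)\phi(t)}\leq\frac t{t-1}\leq\frac2\epsilon.
\end{equation}
Dividing by $t$ and integrating from $\theta$ to $\gamma$ gives
\begin{equation}\label{eq:gamma}
\phi(\gamma)\geq\zeta^{-2/\epsilon}\phi(\theta)\geq(1-\epsilon/2)\phi(\theta).
\end{equation}
Let the block size $k$ be the least positive integer for which $D:=e^{k\phi(\gamma)}$ is at least $(6/\xi)^{2/\epsilon}$. Since $e^{\phi(\gamma)}\leq2/\epsilon$, minimality gives $D\leq(2/\epsilon)(6/\xi)^{2/\epsilon}$. Thus $D$ is bounded in terms of $\epsilon$ alone, and we take $C$ at least as large as this bound.

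If $k>d$, then $Q_d(\theta)^{1-\epsilon}\leq e^{d\phi(\gamma)}\leq D$, so $p\geq1$. In that case $V=\{0\}$, $E=\{1\}$, $\ell(x,y)=xy\,e_1$ and $u_1=0$ will do. Assume from now on that $k\leq d$.

\emph{A short list of directions.} Let $M=\lceil k/\xi\rceil$. Let $\Omega$ be the set of $\omega\in\reals^k$ whose entries are positive multiples of $1/M$ and satisfy $|\omega|\leq1-\xi$. Each $\omega$ is determined by the set of partial sums of $M\omega$, so $\Omega$ has at most $2^M$ elements.

Let $u$ be as in Lemma \ref{lem:identity}. By \eqref{eq:phi}, $\E[\gamma|u|]=k/(\gamma-1)\leq(2/\epsilon)\ln D$. By Markov's inequality, the event $e^{\gamma|u|}\leq b:=D^{4/\epsilon}$ has probability at least $1/2$. Condition $u$ on this event. For each $\omega\in\Omega$, the variable $e^{\gamma|u|-g(u,\omega)}$ now takes values in $[0,b]$, and by Lemma \ref{lem:identity} its mean is at most $\mu:=2/(\xi D)$.

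Draw $L=\lceil3bM/\mu\rceil$ independent copies of the conditioned $u$. By the multiplicative Chernoff bound, for a fixed $\omega$ the empirical mean of this variable exceeds $2\mu$ with probability at most $e^{-L\mu/(3b)}\leq e^{-M}$. As $2^Me^{-M}<1$, we can fix $u^1,\dots,u^L\in\reals^k_+$ such that
\begin{equation}\label{eq:sample}
e^{\gamma|u^j|}\leq b\ \text{ for all }j,\qquad\frac1L\sum_{j=1}^Le^{\gamma|u^j|-g(u^j,\omega)}\leq2\mu\ \text{ for all }\omega\in\Omega.
\end{equation}
Both $M$ and $L$ are $O_\epsilon(k)$.

\emph{One block.} For $\omega\in\Omega$ and $j_0\in[L]$, define a \emph{block action} $x\in\reals^{k\times L}_+$ as follows. Column $j_0$ is zero. For $j\neq j_0$, column $j$ is $(1-2\xi)e_i/\omega_i$, where $i$ is the first index maximizing $u^j_i/\omega_i$. Then $\ip{u^j}{xe_j}=(1-2\xi)g(u^j,\omega)$ for $j\neq j_0$. By \eqref{eq:sample}, every block action satisfies
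\begin{equation}\label{eq:block}
\frac1L\sum_{j=1}^L\exp\Big(\gamma|u^j|-\frac{\ip{u^j}{xe_j}}{1-2\xi}\Big)\leq2\mu+\frac bL\leq3\mu=\frac6{\xi D}\leq D^{-(1-\epsilon/2)}.
\end{equation}

On the other hand, given a non-zero $w\in\reals^k_+$, set
\[
\omega_i=\frac1M\Big(\Big\lfloor\frac{(1-2\xi)Mw_i}{|w|}\Big\rfloor+1\Big).
\]
Then $|\omega|\leq1-2\xi+k/M\leq1-\xi$, so $\omega\in\Omega$. Also $(1-2\xi)w_i/\omega_i\leq|w|$ for all $i$. Hence, for any $j_0$, the block action of $(\omega,j_0)$ satisfies
\begin{equation}\label{eq:blockgood}
xe_{j_0}=0,\qquad\ip w{xe_j}\leq|w|\ \text{ for all }j\in[L].
\end{equation}
For $w=0$, any $\omega\in\Omega$ gives \eqref{eq:blockgood}.

\emph{Blocks in parallel.} Let $B=\lfloor d/k\rfloor$. Let $V$ consist of all $B$-tuples of block actions, viewed as vectors, and let $E$ consist of all tuples $y=(e_{j_1},\dots,e_{j_B})\in(\reals^L)^B$. Define
\[
\ell\big((x_1,\dots,x_B),(y_1,\dots,y_B)\big)=(x_1y_1,\dots,x_By_B),\qquad u_y=(u^{j_1},\dots,u^{j_B}),
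\]
both padded with zeros to length $d$. Then $n=BkL=O_\epsilon(d^2)$ and $m=BL=O_\epsilon(d)$. The Cauchy--Schwarz inequality gives $\|\ell\|\leq1$, and the entries of $v$ and $\ell(v,y)$ are at most $M=O_\epsilon(d)$.

Property i follows by applying \eqref{eq:blockgood} in each block and summing. For property ii, fix $v\in V$ and draw $y$ uniformly from $E$. The action $v$ parries $y$ exactly when
\[
\exp\Big(\gamma|u_y|-\frac{\ip{u_y}{\ell(v,y)}}{1-2\xi}\Big)\geq1.
\]
The left-hand side is a product of $B$ independent factors. By \eqref{eq:block} and Markov's inequality, the event has probability at most $D^{-(1-\epsilon/2)B}$. By \eqref{eq:gamma},
\[
D^B\geq e^{d\phi(\gamma)}/D\geq Q_d(\theta)^{1-\epsilon/2}/D.
\]
So the probability is at most $D\,Q_d(\theta)^{-(1-\epsilon/2)^2}\leq p$.
\end{proof}

\section{From Hard Systems to Oracle Lower Bounds}\label{sec:lower}
Fix a $(\tau,p)$-hard system. Append to the player's space one extra coordinate, the \emph{tag}, which $\ell$ ignores, and identify $v\in V$ with $(v,0)$. Let
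\[
\mX^\circ=\conv\big(V\cup\ax^{-1}V\big).
\]
Fix an ordering of $V$, and let $\mO^\circ(c)$ be the first minimizer of $\ip c\cdot$ over $V$. This is an oracle for $\mX^\circ$ with ratio $\ax$. All instances below are given the same radii $R_\mX=1+\max_{v\in V}\|v\|$ and $R_\mY=\max_{y\in E}\|y\|$.

\subsection{Legal players mix the answers they have seen}
\begin{lemma}\label{lem:hull}
Fix $\mY$, an oracle for it, and a target $S$ that is approachable using only actions in $\ax^{-1}\conv V$. Run a legal player on $\mX^\circ$ with the oracle $\mO^\circ$, against a fixed sequence in $\mY$. With probability one, every $x_t$ lies in the convex hull of the answers of $\mO^\circ$ received before $x_t$ was chosen.
\end{lemma}
\begin{proof}
Fix $t$ and $U\subseteq V$. Consider a second instance, with player's set
\[
\mX_U=\conv\big(U\cup\{(\ax^{-1}v,1):v\in V\}\big).
\]
The target is approachable in it, because $\ell$ ignores the tag. Let its oracle return $\mO^\circ(c)$ if that point is in $U$, and an exact minimizer otherwise. This oracle is valid, since $\min_{x\in\mX_U}\ip cx\geq\ax^{-1}\ip c{\mO^\circ(c)}$ for $c\geq0$.

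Run the player on both instances with the same random seed. On the event that the first run receives exactly the answers $U$ before choosing $x_t$, the two runs coincide up to and including that choice. By legality, almost surely on this event $x_t\in\mX^\circ\cap\mX_U$. All points of $\mX^\circ$ have tag $0$, and the points of $\mX_U$ with tag $0$ form $\conv U$. A union over the countably many pairs $(t,U)$ completes the proof.
\end{proof}

\subsection{The three tasks}
\begin{theorem}\label{thm:lower}
Fix one of the three tasks and suppose that $\tau>\theta=\beta/\rho$. If an algorithm solves the task with at most $q$ calls to $\mO_\mX$, and any finite number of calls to $\mO_\mY$, then $q+1\geq1/(3p)$.
\end{theorem}
\begin{proof}
In all cases $S=[0,1/\rho]^d$. Thus $h_S(w)=|w^+|/\rho$ and $(\beta S)_\downarrow=\{z:z\leq\theta\one\}$. A vector with a coordinate above $\tau$ is at distance more than $\tau-\theta$ from this set.

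\emph{Planning.} For $y^*\in E$ let $\mY_{y^*}=\conv(\ay E\cup\{y^*\})$. Its oracle returns $\ay$ times the first maximizer over $E$, in a fixed ordering. This oracle has ratio $\ay$ and does not depend on $y^*$. Given $w\in\reals^d$, take $v$ from property i of Definition \ref{def:hard} for $w^+$ and $y^*$. Then
\[
\ip w{\ell(\ax^{-1}v,y)}\leq\ip{w^+}{\ell(\ax^{-1}v,y)}\leq|w^+|/\rho\qquad\text{for all }y\in\mY_{y^*}.
\]
By Theorem \ref{thm:blackwell}(b), $S$ is approachable using actions in $\ax^{-1}\conv V$.

Run the player on $(\mX^\circ,\mY_{y^*})$, and let $U$ be the random set of at most $q$ answers of $\mO^\circ$. All calls precede the game, so the law of $U$ does not depend on $y^*$. By property ii and averaging, some $y^*$ is parried by $U$ with probability at most $qp$. Let the adversary play this $y^*$ in every round. If $U$ does not parry it, Lemma \ref{lem:hull} and \eqref{eq:unparried} show that $\bar\ell_T$ has a coordinate above $\tau$ for every $T$. Hence $qp\geq2/3$.

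\emph{Finite-budget play.} Here $\rho=\ax$. Take $\mX^\circ$ and $\mY=\conv E$, the latter with an exact oracle. Property i shows as before that $S$ is approachable using $\ax^{-1}\conv V$. Let phase $i\geq1$ consist of the rounds $i!<t\leq(i+1)!$. After an arbitrary first move, the adversary plays one element of $E$ throughout each phase, cycling through $E$.

Suppose $qp<1$. On every run, the set $U$ of all answers that $\mO^\circ$ ever gives fails to parry some $y\in E$. By Lemma \ref{lem:hull}, almost surely all actions lie in $\conv U$. By \eqref{eq:unparried} and non-negativity of the losses, at the end of each phase $i$ devoted to $y$, the average loss has a coordinate above $\tau i/(i+1)$. There are infinitely many such phases, so the player fails almost surely. Hence $qp\geq1$.

\emph{Testing.} The positive instance has the sets $\mX^\circ$ and $\conv(\ay E)$, with the two oracles used for planning. Its target is approachable. For $y^*\in E$, let $V_{y^*}$ be the set of $v\in V$ that do not parry $y^*$. When this set is non-empty, the negative instance for $y^*$ has the sets $\conv V_{y^*}$ and $\mY_{y^*}$. The oracle for $\mY_{y^*}$ is as before, and the oracle for $\conv V_{y^*}$ returns the first minimizer over $V_{y^*}$. By \eqref{eq:unparried} and Theorem \ref{thm:blackwell}(c), $(\beta S)_\downarrow$ is not approachable in this instance.

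Suppose $(q+1)p<1/3$. Let $U$ consist of a fixed $v_0\in V$ and the answers of $\mO^\circ$ in a run on the positive instance. By averaging, some $y^*$ is parried by $U$ with probability less than $1/3$. In particular $v_0\in V_{y^*}$, so the negative instance for $y^*$ exists. Whenever $U$ does not parry $y^*$, the runs on the two instances with the same seed coincide. The two acceptance probabilities therefore differ by less than $1/3$, a contradiction.
\end{proof}

\subsection{Completing the proof}
\begin{proof}[Proof of Theorem \ref{thm:main}, parts 2 and 3]
For part 2, apply Theorem \ref{thm:lower} to the system of Theorem \ref{thm:hard}. Every instance used, including those in Lemma \ref{lem:hull}, satisfies \eqref{eq:size} for a suitable $C_\epsilon$.

For part 3, fix $\tau\in(\theta,1)$ and an integer $L\geq2/(1-\tau)$. For $B\geq1$, define subsets of $(\reals^L)^B$ by
\[
V=\{\one-e_j:j\in[L]\}^B,\qquad E=\{e_j:j\in[L]\}^B,
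\]
and let $\ell(x,y)=\ip xy/B$ and $u_y=1$. Property i holds with $v=\one-y^*$. For fixed $v$ and uniform $y$, the loss is an average of $B$ independent Bernoulli variables with mean $1-1/L\geq(1+\tau)/2$. Hoeffding's inequality gives property ii with $p=e^{-B(1-\tau)^2/2}$. Since $\|\ell\|=1/B$, $R_\mX\leq1+\sqrt{BL}$ and $R_\mY=\sqrt B$, the parameter $\Lambda$ stays bounded as $B$ grows. Apply Theorem \ref{thm:lower}.
\end{proof}

The same system also restricts players in the setting of \cite{gm}, where the horizon is finite and known. We attribute to round $t$ the calls made between observing $y_{t-1}$ and choosing $x_t$. Calls before the game belong to round $1$.

\begin{corollary}\label{cor:rounds}
There is an absolute constant $c_0>0$ with the following property. Let $\beta\geq\ax$ and $J\geq1$, and let $T$ be a multiple of $J+1$. Suppose a legal player who knows $T$ makes at most $q$ calls, all within at most $J$ rounds of its own choosing. Suppose that, against each sequence $(y_t)$, it attains $\dist(\bar\ell_T,(\beta S)_\downarrow)\leq c_0$ with probability at least $2/3$, on all instances with $S$ approachable that satisfy \eqref{eq:size} with $\rho=\ax$ and $\epsilon=1/2$. Then
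\[
(J+1)\,q\geq c_0\exp\Big(\frac{\ax\,d}{2\beta(J+1)}\Big).
\]
In particular, if $\beta=O(\ax)$ and $q\leq d^{O(1)}$, then $J=\Omega(d/\log d)$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:hard} with $\epsilon=1/2$ and $\theta=(J+1)\beta/\ax\geq2$. Use the sets $\mX^\circ$ and $\conv E$ and the target $[0,1/\ax]^d$. Split the game into $J+1$ equal phases. In each, the adversary repeats a fresh uniform element of $E$.

With probability at least $1-(J+1)qp$, no phase has its element parried by the answers received before that phase. Some phase contains no call. On this event, Lemma \ref{lem:hull} and \eqref{eq:unparried} show that the average loss over that phase has a coordinate above $\tau$. Then $\bar\ell_T$ has a coordinate above $\tau/(J+1)=(1+\xi)\beta/\ax$, and is at distance more than $\xi$ from $(\beta S)_\downarrow$. If $c_0\leq\xi$, it follows that $(J+1)qp\geq2/3$. Now use $p\leq Ce^{-d/(2\theta)}$.
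\end{proof}

\section{Excluding the Target}\label{sec:exclude}
Finally we give the oracles to the adversary, together with the promise that $(\beta S)_\downarrow$ is not approachable. By Theorem \ref{thm:blackwell}(c), a single repeated action keeps the average loss outside $(\beta S)_\downarrow$. We ask only that the adversary keep it away from the smaller set $S$. The lower bound below grants the adversary everything that the player has in \cite{gm}: a known horizon, calls at any time, and sight of the opponent's moves.

\begin{theorem}\label{thm:exclude}
\leavevmode
\begin{enumerate}
\item Suppose Assumption \ref{ass:1} holds, $\theta=\beta\ay/\ax>1$, and $(\beta S)_\downarrow$ is not approachable. With a number of calls of order \eqref{eq:upper}, one can find $y\in\mY$ such that
\[
\dist(\ell(x,y),S)\geq\frac{r(\theta-1)}{2(d+1)}\qquad\text{for all }x\in\mX.
\]
\item For every $\epsilon\in(0,1)$ there are $c_\epsilon,C_\epsilon>0$ such that the following holds. Let $\beta\geq1+\epsilon$, $T\geq1$, and let $q$ be an integer with $1\leq q\leq c_\epsilon Q_d(\beta)^{1-\epsilon}$. For every randomized adversary that makes at most $q$ calls to exact oracles, there are an instance satisfying \eqref{eq:size} with $\rho=1$, in which $(\beta S)_\downarrow$ is not approachable, and a strategy of the player in that instance, such that with probability at least $2/3$,
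\[
\dist(\bar\ell_T,S)\leq\frac{C_\epsilon d^{3/2}}{\sqrt{\min\{T,q\}}}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1 we use the notation of Section \ref{sec:upper}. Condition (b) of Theorem \ref{thm:blackwell} fails for $(\beta S)_\downarrow$ at some $w$. This $w$ is non-zero, and it is non-negative because otherwise the support function would be infinite. Normalize it so that $h_S(w)=1$. By the minimax theorem, some $y^*\in\mY$ has $\ip w{\ell(x,y^*)}>\beta$ for all $x\in\mX$. Choosing $j^*$ with $w_{j^*}\geq aw$, we get
\begin{equation}\label{eq:ystar}
\ip{w_{j^*}}{\ell(x,\ay y^*)}\geq a\beta\ay=\ax(1+\delta)\qquad\text{for all }x\in\mX.
\end{equation}

For each $j$ in turn, run the learner of Lemma \ref{lem:learner} with $\mO=-\mO_\mY$, $R=R_\mY$, $G=\|\ell\|R_\mX/r$ and $\kappa=\delta/2$. Abandon it if it exceeds $P$ calls and corrections. Its current point is $-y$ for some $y\in\mY$. Compute $x=\mO_\mX(A_{w_j}y)$. If $\ip{w_j}{\ell(x,y)}\geq\ax(1+\delta/2)$, output $y$. Otherwise send the correction $A_{w_j}^\top x$ and repeat.

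By \eqref{eq:ystar}, for $j=j^*$ the point $z^*=-\ay y^*$ meets both conditions of Lemma \ref{lem:learner}. So that learner is not abandoned, and some $y$ is output, say for index $j$. The guarantee of $\mO_\mX$ gives $\ip{w_j}{\ell(x,y)}\geq1+\delta/2$ for all $x\in\mX$. Since $h_S(w_j)\leq1$ and $\|w_j\|\leq1/r$, the distance to $S$ is at least $r\delta/2$.

For part 2, take the system of Theorem \ref{thm:hard} with $\theta=\beta$, and choose $c_\epsilon$ so that $2qp\leq1/3$. All our instances have $S=[0,1]^d$ and $\mY=\conv E$, with the same exact oracle for $\mY$. We may therefore assume that the adversary plays in $\mY$ and makes at most $q$ calls even when the promise fails.

Consider a reference run on $\mX=\conv V$ with the exact oracle $\mO^\circ$. The player splits the game into $J=\min\{T,q\}$ batches, each of length at most $2T/J$. At the start of a batch, let $Z$ be the sum of $\ell(x_t,y_t)-\one$ over the past rounds. Throughout the batch the player uses an action $v\in V$, selected by a fixed rule, with $\ip{Z^+}{\ell(v,y)}\leq|Z^+|$ for all $y\in E$. Property i provides one. The increment of $Z$ over the batch has non-positive inner product with $Z^+$, and its norm is at most $Cd^{3/2}$ times the batch length. By \eqref{eq:smooth}, at the end $\|Z^+\|^2\leq2C^2d^3T^2/J$. As $\bar\ell_T\geq0$,
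\[
\dist(\bar\ell_T,S)=\|Z^+\|/T\leq Cd^{3/2}\sqrt{2/J}.
\]

Let $U$ consist of the answers of $\mO^\circ$ and the player's actions in the reference run. It is non-empty and has at most $2q$ elements. By averaging, some $y^*\in E$ is parried by $U$ with probability at most $1/3$. In particular the set $V_{y^*}$ of actions that do not parry $y^*$ is non-empty. Take $\mX=\conv V_{y^*}$, with the oracle that returns the first minimizer over $V_{y^*}$. By \eqref{eq:unparried}, $(\beta S)_\downarrow$ is not approachable. Let the player follow the reference strategy as long as it prescribes actions in $V_{y^*}$, and play arbitrarily afterwards. With probability at least $2/3$ this run coincides with the reference run, which proves the bound.
\end{proof}

The two parts have matching exponents when the oracles are exact. For exclusion with inexact oracles we have the lower bound with $Q_d(\beta)$ and the upper bound with $Q_d(\beta\ay/\ax)$, and we leave that gap open.

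\appendix
\section{Proof of Lemma \ref{lem:learner}}\label{app:learner}
Put $\eta=\min\{R,\kappa/(2G)\}$, $\nu=R/\eta=\max\{1,2RG/\kappa\}$ and $\lambda=1/(8\nu^2)$. As in \cite{kkl,gm}, the learner keeps, next to its feasible point $s$, a possibly infeasible point $z$. It restores the approximate inequality $s\leq z$ by steps of Frank--Wolfe type.

\begin{algorithm}[H]
\caption{Mistake-bounded learner}
\begin{algorithmic}[1]
\STATE $z\gets0$ and $s\gets\mO(0)$
\LOOP
\WHILE{$\Delta:=\|(s-z)^+\|>\eta$}
\STATE $g\gets(s-z)^+/\Delta$ and $v\gets\mO(g)$
\IF{$\ip g{v-z}\geq\eta/2$}
\STATE $z\gets z+(\eta/2)g$ \COMMENT{raising step}
\ELSE
\STATE $s\gets s+\lambda(v-s)$ \COMMENT{mixing step}
\ENDIF
\ENDWHILE
\STATE report $s$, wait for a correction $c$, and set $z\gets z-\eta c/G$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proof}
Clearly $s$ stays in the convex hull of the answers. Consider the potential $\|z-z^*\|^2$, which starts at no more than $R^2$.

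In a raising step, condition i gives $\ip g{z^*-z}\geq\ip g{v-z}\geq\eta/2$. Since $\|g\|=1$, the potential drops by at least $\eta^2/4$. When a correction arrives we have $\Delta\leq\eta$, so $\ip c{s-z}\leq G\eta\leq\kappa/2$. Condition ii then gives $\ip c{z-z^*}\geq\kappa/2\geq G\eta$, and the potential drops by at least $\eta^2$. Hence there are at most $4\nu^2$ raising steps and at most $\nu^2$ corrections.

In a mixing step, $\ip g{s-z}=\Delta>\eta$, so $\ip g{v-s}<\eta/2-\Delta\leq-\Delta/2$. By \eqref{eq:smooth} and $\|v-s\|\leq2R$, the new value $\Delta'$ satisfies
\[
\Delta'^2\leq\Delta^2-\lambda\Delta^2+4\lambda^2R^2\leq(1-\lambda/2)\Delta^2,
\]
where we used $4\lambda R^2=\eta^2/2$. Thus $\Delta'\leq\Delta-\lambda\eta/4$. The quantity $\Delta$ starts at no more than $\nu\eta$, does not increase in a raising step, and increases by at most $\eta$ with each correction. So there are at most $4(\nu+\nu^2)/\lambda\leq64\nu^4$ mixing steps.

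Including the initial call, the number of calls and corrections is at most $1+5\nu^2+64\nu^4\leq70\nu^4$.
\end{proof}

\end{document}
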